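\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{observation}[lemma]{Observation}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\jobs}{\mathcal{J}}
\newcommand{\val}{\varSigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\fr}{\operatorname{frac}}
\newcommand{\WSPS}{\textup{\texttt{WSPS}}}
\newcommand{\WSMP}{\textup{\texttt{WSMP}}}

\begin{document}

\title{\textbf{Truthful shared processor scheduling}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In shared processor scheduling, each job may finish earlier by running on its private processor and on one of $m$ identical shared processors at the same time. The goal is to maximize the total weighted overlap. We consider agents who can misreport both the processing time, assumed to be at least one time unit, and the weight of their jobs. We give deterministic truthful mechanisms with payments that achieve a $(1-\eps)$ fraction of the optimum: a fully polynomial-time approximation scheme for each fixed $m$, and an efficient polynomial-time approximation scheme when $m$ is part of the input. In the latter case no fully polynomial scheme exists, truthful or not, unless $\mathrm{P}=\mathrm{NP}$. For one shared processor and $n$ jobs with integer data bounded by $L$, we also find an exact optimum in time $L^{O(\log^3 n)}$. Hence the single-processor problem is not strongly NP-hard unless all of NP can be solved in quasi-polynomial time.
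\end{abstract}

\section{Introduction}

Suppose that a subcontractor sells time on $m$ identical processors to $n$ agents. Agent $j$ owns a private processor and a divisible job of length $p_j$. It finishes sooner if the subcontractor works on a part of the job in parallel, and each time unit saved is worth $w_j$ to it. Dereniowski and Kubiak \cite{DK17,DK18} ask how to maximize the total worth of these savings when all $p_j$ and $w_j$ are known. The subcontractor, however, learns these numbers from the agents, who compete for the same processors and may gain by lying.

Payments alone cannot always prevent this. Take the key sequence algorithm of \cite{DK18} for $m=1$, and two agents of whom the first has $(p,w)=(4,5)$. The second agent receives nothing if it reports $(3,4)$, and it receives the interval $(2,7/2)$ if it reports $(5,1)$. This interval is worth $2$ to an agent whose true parameters are $(3,4)$, but only $3/2$ to one whose true parameters are $(5,1)$. Whatever the subcontractor charges, one of these two prefers to pose as the other.

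The classical remedy is the pivotal mechanism of Vickrey, Clarke and Groves. It requires an optimal schedule, and finding one is strongly NP-hard when $m$ is part of the input \cite{DK17}. Substituting an approximate schedule generally destroys truthfulness \cite{NR07}. This raises the question of how much a subcontractor must lose when it has neither the agents' information nor unlimited computing time. We show that the loss can be made arbitrarily small. For processing times $p_j\geq1$ and input length $N$, we obtain the following deterministic mechanisms. In each of them, reporting both parameters truthfully is a dominant strategy.
\begin{itemize}
\item A $(1-\eps)$-approximation in time $(N/\eps)^{O(m)}$. This is a fully polynomial-time approximation scheme (FPTAS) for each fixed $m$.
\item A $(1-\eps)$-approximation in time $2^{O(\eps^{-4}\log^3(1/\eps))}N^{O(1)}$ for arbitrary $m$. This is an efficient polynomial-time approximation scheme (EPTAS). An FPTAS for this case would imply $\mathrm{P}=\mathrm{NP}$.
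\item An exact optimum in time $L^{O(\log^3n)}$ when $m=1$ and the data are integers bounded by $L$. This bears on the complexity question posed in \cite{DK18}: the single-processor problem is not strongly NP-hard unless NP has quasi-polynomial-time algorithms.
\end{itemize}

Both schemes deliberately insert idle time. Every interval starts slightly late, and the delay grows with the number of agents served. Thus serving one more agent costs all the others a little, and a best schedule of this kind contains no job of negligible value. This gives enough structure to find a best such schedule \emph{exactly}, without rounding any report, which is what the pivotal payments need.

\medskip
Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:problem} defines the model, and Section~\ref{sec:prelim} collects the tools. The three results are proved in Sections~\ref{sec:fptas}, \ref{sec:eptas} and~\ref{sec:exact}, which can be read independently of one another.

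\section{Related work} \label{sec:related}

Vairaktarakis and Aydinliyim \cite{VA07} solve the non-preemptive problem with one shared processor and equal weights, and Vairaktarakis \cite{V13} analyzes related games with complete information. The closest predecessor of this paper is by Hezarkhani and Kubiak \cite{HK15}. For equal weights they design coordinating prices, and they prove that the pivotal mechanism coordinates agents with private processing times. They also show that coordinating prices need not exist for unequal weights.

For the weighted problem with known data, Dereniowski and Kubiak \cite{DK17} prove the existence of optimal synchronized schedules, a duality between processing times and weights, and strong NP-hardness for arbitrary $m$. The discounted sums of weights that we denote by $W$ come from that paper. For $m=1$ they give a $1/2$-approximation in \cite{DK18}. They improve it to $5/8$ in \cite{DK20}, which treats a variant where a job may use several shared processors at once. These algorithms do not take incentives into account.

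Deterministic truthful approximation schemes are known for several problems with single-parameter or single-minded agents, see Briest, Krysta and V\"ocking \cite{BKV11} and Christodoulou and Kov\'acs \cite{CK13}. For richer preferences the main tool is exact optimization over a fixed range of outcomes \cite{NR07}. Dobzinski and Nisan \cite{DN10} and Dobzinski, Ron and Vondr\'ak \cite{DRV22} apply it to multi-unit auctions by selling items in bundles. Dobzinski and Dughmi \cite{DD13} obtain an FPTAS for such auctions that is truthful in expectation. They cancel an allocation with a probability that is smaller for simpler allocations, including those that serve a single bidder. Our delays are a deterministic counterpart of their idea.

We also use representative families \cite{M85,FLPS16}, the shifting technique of Hochbaum and Maass \cite{HM85}, and Gusfield's bound for parametric paths \cite{G80}. We include proofs of the versions we need.

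\section{Problem formulation} \label{sec:problem}

An instance consists of a set $\jobs$ of $n$ jobs and $m\leq n$ identical shared processors. Job $j$ has a rational processing time $p_j\geq1$ and a rational weight $w_j>0$. The condition $p_j\geq 1$ means that some positive lower bound on processing times is public and serves as the time unit. We write $N$ for the length of the binary encoding of the instance, and $x^+=\max\{x,0\}$.

In a \emph{schedule}, each job $j$ runs without interruption from time $0$ on its private processor. It may also run, with preemptions, on one shared processor. Its execution times add up to $p_j$, and a shared processor runs at most one job at a time. The \emph{overlap} of $j$ is the amount of time during which it runs on two processors. The problem $\WSMP$ asks for a schedule of maximum total weighted overlap, and we denote this maximum by $\OPT$. The case $m=1$ is called $\WSPS$.

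An \emph{allocation} $\cA$ gives each job $j$ in some subset of $\jobs$ a non-empty bounded open interval $I_j\subseteq(0,\infty)$ on one shared processor, so that intervals on the same processor are disjoint. The number of these jobs is denoted by $|\cA|$. An agent that holds $I=(a,b)$ and uses its first $s>0$ units finishes at time $\max\{p_j-s,a+s\}$. Hence the largest saving it can obtain from $I$, which is also the resulting overlap, is
\[
t_j(I)=\min\left\{b-a,\ (p_j-a)^+/2\right\}.
\]
The \emph{value} of $\cA$ to agent $j$ is $w_jt_j(I_j)$, or zero if $j$ has no interval. The sum of these values is denoted by $\val(\cA)$.

A \emph{mechanism} collects a reported pair $(p_j,w_j)$ from each agent, and returns an allocation and a payment for each agent. The \emph{utility} of an agent is its value, computed from its true parameters, minus its payment. We call a mechanism \emph{truthful} if, whatever the others report,
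\begin{itemize}
\item each agent maximizes its utility by reporting its true parameters,
\item the utility of an agent that does so is non-negative, and
\item all payments are non-negative.
\end{itemize}
It is a \emph{$(1-\eps)$-approximation} if true reports lead to $\val(\cA)\geq(1-\eps)\OPT$. We assume throughout that $1/\eps$ is an integer greater than one.

\section{Preliminaries} \label{sec:prelim}

A schedule is \emph{synchronized} if each shared processor runs its jobs one after another from time $0$, without preemptions or idle time, and a job $j$ that starts there at time $s<p_j$ ends at time $(s+p_j)/2$.

\begin{theorem}[{\cite[Observation 3.2 and Lemma 4.3]{DK17}}] \label{thm:sync}
Every instance of $\WSMP$ has an optimal schedule that is synchronized.
\end{theorem}

In particular, $\OPT$ is the maximum of $\val(\cA)$ over all allocations. Note also that $\OPT\geq w_jp_j/2$ for every job $j$.

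A \emph{range} is a set $\cR$ of allocations that does not depend on the reports and has the following property. For each $\cA\in\cR$ and each job $j$, some member of $\cR$ omits $j$ and gives every other job of $\cA$ an interval containing its interval in $\cA$. The next lemma is standard, see \cite{NR07}.

\begin{lemma} \label{lem:vcg}
Let $\cR$ be a range. Suppose that an algorithm finds, for any $\jobs'\subseteq\jobs$, an allocation maximizing $\val$ among the members of $\cR$ that use only jobs in $\jobs'$. Then $n+1$ runs of this algorithm implement a truthful mechanism that maximizes $\val$ over $\cR$.
\end{lemma}
\begin{proof}
Return the allocation $\cA$ found for $\jobs$. Let $V_j$ be the maximum for $\jobs\setminus\{j\}$. Charge agent $j$ the amount $V_j$ minus the total reported value of $\cA$ to the other agents. This is non-negative by the property of a range. The utility of $j$ is $\val(\cA)-V_j$, where $\val$ is computed from the true parameters of $j$ and the reports of the others. The number $V_j$ does not depend on the report of $j$. A true report makes the first term as large as it can be in $\cR$, and in particular at least $V_j$.
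\end{proof}

We describe our algorithms for $\jobs'=\jobs$. The proofs use $n$ only as an upper bound on the number of jobs, so they apply to each subset with the same parameters.

\medskip
For $I=(a,b)$ and $\theta\in[0,1/2]$, the interval $I$ \emph{delayed by} $\theta$ is $I^\theta=(a+\theta|I|,b)$. Thus
\begin{equation} \label{eq:delay}
t_j(I^\theta)=\min\left\{(1-\theta)|I|,\ (p_j-a-\theta|I|)^+/2\right\}.
\end{equation}
We write $\val_\theta(\cA)$ for the total value of $\cA$ after all its intervals are delayed by $\theta$. The interval $I$ is \emph{$\theta$-full} for $j$ if $a+(2-\theta)|I|\leq p_j$, or equivalently, if $t_j(I^\theta)=(1-\theta)|I|$. A $0$-full interval is $\theta$-full for every $\theta$. Formula \eqref{eq:delay} gives the following.

\begin{observation} \label{obs:delay}
Let $I=(a,b)$ and $0\leq\theta'\leq\theta\leq1/2$.
\begin{enumerate}[label={\normalfont(\roman*)}]
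\item $0\leq t_j(I^{\theta'})-t_j(I^\theta)\leq(\theta-\theta')|I|$. If $t_j(I^\theta)>0$, then this difference is at least $(\theta-\theta')|I|/2$.
\item If $a<p_j$, then $t_j(I^\theta)$ is non-increasing in $b$ for $b\geq a+(p_j-a)/(2-\theta)$.
\end{enumerate}
\end{observation}

For a parameter $\delta\in(0,1)$, let $r=1+\delta$ and $g_i=\delta r^i$ for $i\in\mathbb{Z}$. The intervals $(g_i,g_{i+1})$ are \emph{cells}, and the intervals $(g_i,g_{i'})$ with $i<i'$ are \emph{grid intervals}. A \emph{grid allocation} uses only grid intervals with $i\geq0$.

\begin{lemma} \label{lem:round}
For each allocation $\cB$ and each $\theta\in[0,1/2]$ there is a grid allocation $\cB'$ that uses only jobs of $\cB$, has only $\theta$-full intervals, and satisfies $\val_\theta(\cB')\geq\val_\theta(\cB)-4\delta\,\OPT$.
\end{lemma}
\begin{proof}
By dropping jobs of value zero and using Observation~\ref{obs:delay}(ii), we may assume that all intervals of $\cB$ are $\theta$-full. Draw $\xi$ uniformly from $[1,r)$. On each processor and for each $i\geq0$, give the cell $(g_i,g_{i+1})$ to the job whose interval in $\cB$ contains $\xi g_{i+2}$, if there is one. The cells of a job are consecutive, and we merge them into one interval.

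If $j$ had $(a,b)$ and now has $(a',b')$, then $a'\geq a/(\xi r^2)$ and $b'\leq rb/(\xi r^2)$. Since $(2-\theta)b-(1-\theta)a\leq p_j$ and $b\leq p_j$,
\[
(2-\theta)b'-(1-\theta)a'\leq\frac{p_j+2\delta b}{\xi r^2}\leq p_j.
\]
So the new interval is $\theta$-full.

The point $\xi g_{i+2}$ is uniform in a cell that is $r^2$ times as long as $(g_i,g_{i+1})$. Hence the expected length given to $j$ is $r^{-2}|(a,b)\cap(g_2,\infty)|$. Let $\hat w$ be the sum, over the processors used by $\cB$, of the largest weight on the processor. The expectation of $\val_\theta(\cB')$ is at least $r^{-2}(\val_\theta(\cB)-g_2\hat w)\geq(1-2\delta)\val_\theta(\cB)-\delta\hat w$. Running only the heaviest job of each processor shows that $\hat w/2\leq\OPT$. As $\val_\theta(\cB)\leq\OPT$, some $\xi$ gives the required bound.
\end{proof}

Our last tool is a weighted version of representative families, cf.\ \cite{FLPS16}.

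\begin{lemma} \label{lem:rep}
Consider a list of subsets of $\{1,\ldots,n\}$, each of size at most $h$ and each with a value. In time polynomial in $4^h$ and the input length, one can select at most $4^h$ entries with the following property. If $|Y|\leq h$ and an entry $X$ is disjoint from $Y$, then some selected entry is disjoint from $Y$ and has value at least that of $X$.
\end{lemma}
\begin{proof}
Regard $Q_X(y)=\prod_{x\in X}(y-x)$ as a polynomial with $h+1$ coefficients. Let $\phi(X)$ be the vector of all monomials of degree at most $h$ in these coefficients. Its dimension is $\binom{2h+1}{h}\leq4^h$. Scan the list by non-increasing value, and select an entry if its vector is not spanned by those already selected. For fixed $Y$, the number $\prod_{y\in Y}Q_X(y)$ is a linear function of $\phi(X)$, and it is non-zero exactly when $X\cap Y=\emptyset$. Each $\phi(X)$ is a linear combination of vectors of selected entries of no smaller value. If the function is non-zero at $\phi(X)$, then it is non-zero at one of them.
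\end{proof}

\section{A truthful FPTAS for a fixed number of shared processors} \label{sec:fptas}

In this section let
\[
\sigma=\frac{\eps}{2n},\qquad \eta=\frac{\sigma}{6},\qquad \delta=\frac{\eta^3}{200},\qquad \kappa=\lceil\log_2(4/\eta)\rceil,\qquad h=2\kappa m.
\]
We form the range by taking every grid allocation $\cA$ and delaying its intervals by $\sigma|\cA|$. This is indeed a range, because removing a job reduces the delay. A grid allocation is \emph{best} if it maximizes $\val_{\sigma|\cA|}(\cA)$.

By Observation~\ref{obs:delay}, nothing is lost by dropping jobs of value zero and then cutting all intervals at the first grid point $\bar g\geq\max_jp_j$. Hence the maximum is attained, and some best allocation lies in $(0,\bar g)$. We denote the maximum by $V$.

\begin{lemma} \label{lem:stable}
It holds $V\geq(1-\eps)\OPT$. Moreover, suppose that some best allocation has $K$ jobs, and let $\theta=\sigma K$. Then every allocation $\cB$ satisfies
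\begin{align}
\val_\theta(\cB)&\leq V+4\delta\,\OPT &&\text{if }|\cB|\leq K, \label{eq:same}\\
\val_\theta(\cB)&\leq V-\eta\,\OPT &&\text{if }|\cB|<K. \label{eq:fewer}
\end{align}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:round} with delay $0$ to an optimal allocation. The resulting intervals are $0$-full, so $V\geq(1-\sigma n)(1-4\delta)\OPT\geq(1-\eps)\OPT$.

Now apply Lemma~\ref{lem:round} to $\cB$ and $\theta$. If $|\cB|\leq K$, then $\val_\theta(\cB')\leq V$, which gives \eqref{eq:same}. If $|\cB|<K$, then Observation~\ref{obs:delay}(i) gives $V\geq\val_{\theta-\sigma}(\cB')\geq(1+\sigma/2)\val_\theta(\cB')$. Since $V\geq\OPT/2$, we obtain $\val_\theta(\cB')\leq V-\sigma\,\OPT/5$. Then \eqref{eq:fewer} follows from $\sigma/5-4\delta\geq\eta$.
\end{proof}

The next lemma is the key structural fact of this section.

\begin{lemma} \label{lem:quadrant}
Let $\cA$ be a best allocation. Let $i$ and $j$ be jobs on the same processor in $\cA$ such that $i$ precedes $j$ or $i=j$. Then at most $h$ jobs $k$ of $\cA$, counted over all processors, satisfy both $p_k\geq p_j$ and $w_k\geq w_i$.
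\end{lemma}
\begin{proof}
Let $K=|\cA|$, $\theta=\sigma K$ and $\rho=1/(2-\theta)\in[1/2,2/3]$. We first replace $\cA$ by an analogue of a synchronized schedule. We then estimate the effect of deleting and inserting a job, and finally we use an exchange argument.

For a job sequence $\pi$ and $x\geq0$, let $f_\pi(x)$ be the maximum of $\val_\theta$ over allocations that use one processor, lie in $(x,\infty)$, and order their jobs as a subsequence of $\pi$. It suffices to consider $\theta$-full intervals, and such an interval stays $\theta$-full when shifted to the left. So, writing $l\pi$ for the job $l$ followed by $\pi$,
\[
f_{l\pi}(x)=\max\left\{(1-\theta)w_ly+f_\pi(x+y)\ :\ 0\leq y\leq\rho(p_l-x)^+\right\}.
\]
We claim that all these functions are convex. This is clear for the empty sequence. If $f_\pi$ is convex, then the maximum is attained at an extreme value of $y$. Thus $f_{l\pi}=f_\pi$ on $[p_l,\infty)$, while on $[0,p_l]$ it is the maximum of $f_\pi$ and a convex function that agrees with $f_\pi$ at $p_l$. Its left derivative at $p_l$ is therefore at most that of $f_\pi$, and the claim follows.

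Apply this with $x=0$ to the job sequence of each processor in $\cA$, always choosing an extreme $y$. We get an allocation $\cS$ with $\val_\theta(\cS)\geq V$. Its intervals follow one another from time $0$, and a job $l$ that starts at $s_l$ has an interval of length $\rho(p_l-s_l)>0$. We call such intervals \emph{tight}. By \eqref{eq:fewer} no job was dropped, so $\cS$ has the same job sequences as $\cA$.

\medskip
Define $W(\emptyset)=0$ and $W(l\pi)=\rho w_l+(1-\rho)W(\pi)$. Let $\pi$ be a suffix of the sequence of some processor, and let it start at time $T$ in $\cS$. Its contribution to $\val_\theta(\cS)$ is $f_\pi(T)$. For $x$ close to $T$, running $\pi$ in tight intervals from $x$ gives the value $f_\pi(T)-(1-\theta)W(\pi)(x-T)$. So the inequality
\begin{equation} \label{eq:subgrad}
f_\pi(x)\geq f_\pi(T)-(1-\theta)W(\pi)(x-T)
\end{equation}
holds near $T$, and by convexity it holds for all $x\geq0$.

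Let $W_l=W(\pi)$, where $\pi$ is the sequence following $l$ in $\cS$. We can delete or insert a job and then reschedule the suffix behind it optimally. By \eqref{eq:subgrad} and the identity $(1-\theta)\rho=1-\rho$:
\begin{enumerate}[label={\normalfont(\alph*)}]
\item deleting a job $l$ loses at most $(1-\rho)(p_l-s_l)(w_l-W_l)$;
\item inserting a job $k$, in a tight interval, before a suffix $\pi$ that starts at $T<p_k$ gains at least $(1-\rho)(p_k-T)(w_k-W(\pi))$.
\end{enumerate}
By (a) and \eqref{eq:fewer}, every job $l$ of $\cS$ satisfies
\begin{equation} \label{eq:essential}
(1-\rho)(p_l-s_l)(w_l-W_l)\geq\eta\,\OPT\geq\eta p_lw_l/2.
\end{equation}
As $1-\rho\leq1/2$, it follows that
\begin{equation} \label{eq:slack}
s_l\leq(1-\eta)p_l\qquad\text{and}\qquad W_l\leq(1-\eta)w_l.
\end{equation}
In particular, the numbers $W_l$ are non-increasing along each processor. The interval of $i$ lies in $(0,p_j)$, so $(1-\rho)(p_i-s_i)\leq\rho(p_i-s_i)\leq p_j$. Hence \eqref{eq:essential} for $l=i$ gives
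\begin{equation} \label{eq:large}
p_jw_i\geq\eta\,\OPT.
\end{equation}

\medskip
Suppose that the lemma fails. Then some processor has $2\kappa+1$ jobs with processing time at least $p_j$ and weight at least $w_i$. Let $k$ be the middle one. Each of the $\kappa$ earlier ones at least halves $(p_j-x)^+$, where $x$ is the current time. Going backwards, each of the $\kappa$ later ones at least halves $(w_i-W(\pi))^+$, where $\pi$ is the current suffix. No other job increases these quantities. Therefore
\[
s_k\geq(1-\eta/4)p_j\qquad\text{and}\qquad W_k\geq(1-\eta/4)w_i.
\]
By \eqref{eq:slack} we have $s_k>s_j$ and $W_k>W_i$. So $k$ is not on the processor of $i$ and $j$, where it would have to follow $j$ and precede $i$.

Delete $k$ from its processor and insert it just before $i$. By \eqref{eq:slack}, the suffix that begins with $i$ has
\[
T=s_i\leq s_j\leq(1-\eta)p_j\qquad\text{and}\qquad W=\rho w_i+(1-\rho)W_i\leq(1-\eta/3)w_i.
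\]
By (a), (b) and \eqref{eq:large}, the value increases by at least
\begin{align*}
(1-\rho)\bigl[(p_k-T)(w_k-W)-(p_k-s_k)(w_k-W_k)\bigr]
&\geq\tfrac13(s_k-T)(W_k-W)\\
&\geq\frac13\cdot\frac{3\eta p_j}{4}\cdot\frac{\eta w_i}{12}
\geq\frac{\eta^3}{48}\OPT>4\delta\,\OPT.
\end{align*}
The new allocation has at most $K$ jobs, which contradicts \eqref{eq:same}.
\end{proof}

A dynamic program that builds an allocation from left to right must avoid using a job twice. Lemma~\ref{lem:quadrant} limits the possible conflicts between a prefix and a suffix to two sets of size at most $h$. Enumerating such sets would take quasi-polynomial time, but Lemma~\ref{lem:rep} avoids the enumeration.

\begin{lemma} \label{lem:dp1}
A best allocation can be found in time $(N/\eps)^{O(m)}$.
\end{lemma}
\begin{proof}
Number the jobs so that $w_1\geq\cdots\geq w_n$, and consider only grid allocations in $(0,\bar g)$. The \emph{signature} of an allocation lists, for each processor, its last right endpoint and its largest job number, both zero if the processor is empty. For $P\in\{p_1,\ldots,p_n,\infty\}$, the \emph{$P$-trace} of an allocation is the set of its jobs with processing time at least $P$.

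For each $K\leq n$ we put $\theta=\sigma K$ and compute families $\cF_0,\ldots,\cF_K$. The family $\cF_0$ contains only the empty allocation. Let $\cE_k$ consist of all allocations obtained from a member of $\cF_{k-1}$ by appending a new job, with a grid interval, at the end of one processor. For each signature and each $P$, list the members of $\cE_k$ that have this signature and a $P$-trace of size at most $h$. Apply Lemma~\ref{lem:rep} to their $P$-traces, with values $\val_\theta$. All selected allocations together form $\cF_k$. We return the most valuable member of the final families $\cF_K$.

The number of grid points and their encoding lengths are polynomial in $N/\eps$. There are $(N/\eps)^{O(m)}$ signatures, and $4^h=(n/\eps)^{O(m)}$. This gives the running time.

\medskip
For correctness, let $\cA$ be a best allocation in $(0,\bar g)$ and let $K=|\cA|$. List its jobs as follows: look at the first unlisted job of each processor, take the one with the smallest number, and repeat. Let $\cA_{\leq k}$ and $\cA_{>k}$ be the restrictions of $\cA$ to the first $k$ listed jobs and to the other jobs. We prove by induction that some $\cB_k\in\cF_k$ has the signature of $\cA_{\leq k}$, shares no job with $\cA_{>k}$, and satisfies $\val_\theta(\cB_k)\geq\val_\theta(\cA_{\leq k})$. The case $k=0$ is trivial, and the case $k=K$ proves the lemma.

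Append the $k$-th listed job to $\cB_{k-1}$, with its processor and interval from $\cA$. The result $\cB\in\cE_k$ has the three properties, so $\cA'=\cB\cup\cA_{>k}$ is a best allocation. If $k=K$, then Lemma~\ref{lem:rep} with $P=\infty$ and $Y=\emptyset$ provides $\cB_k$.

Let $k<K$. Let $j$ be a shortest job of $\cA_{>k}$ and put $P=p_j$. Let $l$ be the largest job number in $\cA_{\leq k}$, and let $Y$ be the set of jobs of $\cA_{>k}$ with numbers at most $l$. Let $i$ be the job that was the first unlisted one on the processor of $j$ when $l$ was taken. Then $i\geq l$. If $i>l$, then $i$ belongs to $\cA_{>k}$. If $i=l$, then the signature shows that $\cB$ has $i$ on the processor of $j$. In both cases $i$ precedes or equals $j$ in $\cA'$.

All jobs in $Y$ and in the $P$-trace of $\cB$ have processing time at least $p_j$ and weight at least $w_i$. By Lemma~\ref{lem:quadrant} for $\cA'$, these two disjoint sets have size at most $h$. So some selected $\cB_k$ has the signature of $\cB$, no smaller value, and a $P$-trace disjoint from $Y$. A common job of $\cB_k$ and $\cA_{>k}$ would have number at most $l$ and processing time at least $P$. It would then belong both to this trace and to $Y$, so there is none.
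\end{proof}

Lemmas~\ref{lem:vcg}, \ref{lem:stable} and~\ref{lem:dp1} give our first result.

\begin{theorem} \label{thm:fptas}
The problem $\WSMP$ with private processing times $p_j\geq1$ and private weights has a deterministic truthful $(1-\eps)$-approximation mechanism that runs in time $(N/\eps)^{O(m)}$. In particular, $\WSPS$ has a deterministic truthful FPTAS. \qed
\end{theorem}

\section{A truthful EPTAS for any number of shared processors} \label{sec:eptas}

When $m$ is large we cannot follow the processors individually. Instead we cut time into long blocks and assign jobs by network flows. The obstacle is that a long job may fill a hole in any earlier block, which ties all blocks together. We remove it by letting each job delay the later blocks, with an effect that halves from one block to the next.

In this section $\delta=\eps/10$. Let $d$ be the least positive integer with $r^d\geq100d/\delta^2$, so that $d=O(\delta^{-1}\log\delta^{-1})$. Let
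\[
C=\frac{2d}{\delta},\qquad u=\left\lceil\frac{\delta m}{C^2}\right\rceil,\qquad\sigma=\frac{\delta}{nmC}.
\]
For a \emph{shift} $z\in\{0,\ldots,C-1\}$ and an integer $t\geq0$, put $\alpha_t=g_{tC-z-d}$ and $\beta_t=g_{tC-z}$. \emph{Block} $t$ consists of the \emph{gate} $(\alpha_t,\beta_t)$ and the \emph{body} $(\beta_t,\alpha_{t+1})$. Note that $\beta_0\leq g_0<1$.

A \emph{pattern} for a body assigns a capacity to each of its at most $C^2$ grid intervals. Each capacity is a non-negative multiple of $u$, and the capacities of the intervals containing any one cell add up to at most $m$. A body has at most $(C^2/\delta+1)^{C^2}$ patterns. An allocation is \emph{$z$-regular} if
\begin{enumerate}[label={\normalfont(\roman*)}]
\item each of its intervals is either an entire gate or a grid interval inside a body, and
\item each body has a pattern in which the capacity of every interval is at least the number of jobs that hold this interval.
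\end{enumerate}

Let $\cA$ be $z$-regular, with $n_t\leq mC$ jobs in block $t$. Define
\begin{equation} \label{eq:theta}
q_0=0,\qquad q_{t+1}=\left\lfloor\frac{q_t+n\cdot n_t}{2}\right\rfloor,\qquad\theta_t=\sigma\left(2|\cA|+q_t\right).
\end{equation}
By induction,
\begin{equation} \label{eq:q}
0\leq n\sum_{s<t}2^{s-t}n_s-q_t<1.
\end{equation}
Hence $q_t\leq nmC$ and $\theta_t\leq2\delta$. We form the range by taking each $z$ and each $z$-regular allocation, and delaying its intervals in block $t$ by $\theta_t$ for every $t$. Removing a job preserves regularity and increases no delay, so this is a range.

Jobs of value zero can be removed without loss, and so only finitely many allocations matter. We call a pair $(z,\cA)$ \emph{best} if its delayed allocation maximizes $\val$ over the range and has positive value to every job of $\cA$. A best pair exists.

\begin{lemma} \label{lem:approx2}
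The range contains an allocation of value at least $(1-\eps)\OPT$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:round} there is a grid allocation of value at least $(1-4\delta)\OPT$ with $0$-full intervals. We make three changes, each of which keeps a $(1-\delta)$ fraction of the value.

First, shorten each interval with more than $d$ cells to its last $d$ cells. It stays $0$-full and keeps at least a fraction $1-r^{-d}\geq1-\delta$ of its length. Second, empty the $(u-1)C^2<\delta m$ processors of smallest value. Third, note that each interval meets a gate for at most $2d=\delta C$ of the $C$ shifts. Choose the shift $z$ for which the intervals that meet gates have the smallest total value, and remove these intervals.

All remaining intervals lie in bodies. Round the number of holders of each interval up to a multiple of $u$. This adds at most $(u-1)C^2$ to the load of a cell, so by the second change it gives a pattern for each body. The allocation is therefore $z$-regular. Its intervals are $0$-full, so the delays keep a $(1-2\delta)$ fraction of its value. What remains is at least $(1-9\delta)\OPT$.
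\end{proof}

\begin{lemma} \label{lem:local}
If $(z,\cA)$ is a best pair and a job $j$ has its interval in block $t$, then $p_j\leq\beta_{t+1}$.
\end{lemma}
\begin{proof}
Let $v$ be the value of the delayed allocation to $j$, so that $v\leq w_j\alpha_{t+1}$. Let $U_s$ be the sum of $w_k|I_k|$ over the jobs $k\neq j$ in block $s$ of $\cA$. Put
\[
\gamma_s=\begin{cases}\sigma&\text{if }s\leq t,\\ \sigma(1+n2^{t-s})&\text{if }s>t,\end{cases}
\qquad\qquad\Gamma=\sum_s\gamma_sU_s.
\]
By \eqref{eq:theta} and \eqref{eq:q}, removing $j$ reduces each $\theta_s$ by at least $\gamma_s$. By Observation~\ref{obs:delay}(i), the other jobs then gain at least $\Gamma/2$. Since the pair is best,
\begin{equation} \label{eq:Gamma}
\Gamma\leq2v.
\end{equation}

Suppose that $p_j>\beta_{t+1}$, and move $j$ to the gate of block $t+1$. If this gate is occupied on all $m$ processors, then let $j$ replace its lightest holder. The new allocation is $z$-regular.

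The number of jobs does not grow, $n_t$ falls by one, and $n_{t+1}$ grows by at most one. So by \eqref{eq:q} each $\theta_s$ grows by at most $\gamma_s$, and the jobs that stay in place lose at most $\Gamma$. Since $\gamma_{t+1}\geq\delta/(2mC)$, the replaced job, if any, had value at most $U_{t+1}/m\leq2C\Gamma/\delta$. Including the old value of $j$ and using \eqref{eq:Gamma}, the total loss is at most
\[
v+2v+\frac{4Cv}{\delta}\leq\frac{7Cv}{\delta}\leq\frac{14d}{\delta^2}\,w_j\alpha_{t+1}.
\]
On the other hand, $p_j>\beta_{t+1}$ implies that $j$ can use at least half of the delayed gate. Its new value is at least
\[
\frac{(1-2\delta)(\beta_{t+1}-\alpha_{t+1})}{2}\,w_j\geq\frac{\beta_{t+1}}{4}\,w_j\geq\frac{25d}{\delta^2}\,w_j\alpha_{t+1}.
\]
The move increases the total value, a contradiction.
\end{proof}

\begin{lemma} \label{lem:dp2}
An allocation maximizing $\val$ over the range can be found in time $2^{O(\eps^{-4}\log^3(1/\eps))}N^{O(1)}$.
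\end{lemma}
\begin{proof}
Try every shift $z$ and every number of jobs $K\leq n$. Partition the jobs into classes $\jobs_t=\{j:\beta_t<p_j\leq\beta_{t+1}\}$ for $t=0,\ldots,t^*$, where $t^*=O(N)$. In a best pair, a job of $\jobs_t$ cannot appear before block $t$, by Lemma~\ref{lem:local}. It cannot appear after gate $t+1$, because its value is positive. So it can use only gate $t$, body $t$ or gate $t+1$. We optimize exactly over the $z$-regular allocations with $K$ jobs that have this property.

The classes are handled in order. A state $(t,k,q,y)$ records that $k$ jobs of the classes before $\jobs_t$ have received intervals, that $y$ of them hold gate $t$, and that $q_t=q$. The initial state is $(0,0,0,0)$. A step chooses a pattern for body $t$ and the numbers $x$, $e$ and $y'$ of jobs of $\jobs_t$ to be placed in gate $t$, body $t$ and gate $t+1$. We require $x+y\leq m$, $y'\leq m$ and $k+x+e+y'\leq K$. Then $n_t=x+y+e$, so \eqref{eq:theta} determines $q_{t+1}$, $\theta_t$ and $\theta_{t+1}$. The next state is $(t+1,k+x+e+y',q_{t+1},y')$.

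Once these choices are made, the value of every available interval to every job of $\jobs_t$ is known. The most valuable assignment is an integral flow of maximum profit. Each job supplies at most one unit, which it may send to any available interval. The two gates demand exactly $x$ and $y'$ units. The intervals of the body send their flow, through arcs with the capacities of the pattern, to a common node that demands exactly $e$ units. We discard the step if no such flow exists, and otherwise its length is the maximum profit.

Each allocation under consideration gives a path from the initial state to a state of the form $(t^*+1,K,q,y)$, of length at least its delayed value. Conversely, each such path selects intervals that cover every point at most $m$ times. Scanning them by left endpoints, we can put each on a free processor. This gives a $z$-regular allocation whose delayed value equals the length of the path. Thus a longest path solves the problem.

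Apart from the patterns, the numbers of states and choices and all encoding lengths are polynomial in $N/\eps$. As $C=O(\eps^{-2}\log(1/\eps))$, the number of patterns is $2^{O(\eps^{-4}\log^3(1/\eps))}$.
\end{proof}

Strong NP-hardness \cite{DK17} does not by itself exclude an FPTAS, since $\OPT$ can have an exponentially large denominator. To prove the last part of the next theorem we therefore give a short reduction, in the spirit of \cite{DK17}, in which the denominator is bounded.

\begin{theorem} \label{thm:eptas}
For an arbitrary number of shared processors, $\WSMP$ with private processing times $p_j\geq1$ and private weights has a deterministic truthful $(1-\eps)$-approximation mechanism that runs in time $2^{O(\eps^{-4}\log^3(1/\eps))}N^{O(1)}$. Unless $\mathrm{P}=\mathrm{NP}$, the problem has no FPTAS, even when all parameters are known.
\end{theorem}
\begin{proof}
The first statement follows from Lemmas~\ref{lem:vcg}, \ref{lem:approx2} and~\ref{lem:dp2}.

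For the second we use Numerical 3-Dimensional Matching, which is NP-complete for unary input \cite{GJ79}. We are given positive integers $x_i,y_i,z_i$, $i\leq m$, with total sum $mb$. The question is whether they can be arranged into $m$ triples $(x,y,z)$, each with one number of each kind and with sum $b$. Let $H=4mb$. Create $m$ shared processors and three kinds of jobs, with $(p,w)$ equal to
\[
(2x_i,H^2),\qquad(H+y_i,H+y_i),\qquad(H^2,2z_i).
\]
The \emph{deficit} of a synchronized schedule is $\sum_jw_jp_j/2$ minus its total weighted overlap. A job that starts on a shared processor at time $s$ contributes $w_js/2$ to the deficit, and a job that uses no shared processor contributes $w_jp_j/2$. The deficit is at least $H^2/4$ in each of the following cases: a job is left out, a job of the first kind is not first, a job of the third kind is not last, or two jobs of the second kind share a processor. Otherwise every processor runs one job of each kind, in the listed order, and the deficit is
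\[
\frac12\sum_{(x,y,z)}\bigl(H(x+z)+xy+yz+zx\bigr)=c+\frac14\sum_{(x,y,z)}(x+y+z)^2,
\]
where $c$ is computable from the input. The left side is at most $Hmb/2+(mb)^2/4<H^2/4$. So the minimum deficit is $c+mb^2/4$ exactly when the required triples exist. Moreover, $2\,\OPT$ is a polynomially bounded integer, which an FPTAS would determine in polynomial time.
\end{proof}

\section{An $L^{O(\log^3n)}$-time optimal algorithm for a single shared processor} \label{sec:exact}

In this section $m=1$ and all $p_j$ and $w_j$ belong to $\{1,\ldots,L\}$, where $n,L\geq2$. We identify a synchronized schedule with its job sequence $\pi=(j_1,\ldots,j_k)$, and write $\val(\pi)$ for its total weighted overlap. Its completion times are given by $T_0=0$ and $T_i=(T_{i-1}+p_{j_i})/2$. These can take exponentially many values even for small $L$, so they cannot serve as the states of a dynamic program.

Order the jobs of each processing time by non-increasing weight. The \emph{configuration} after $i$ jobs is the pair $(x,X)$, where $x=\lfloor T_i\rfloor$ and $X$ is the set of those jobs among $j_1,\ldots,j_i$ whose processing time exceeds $x$. It is \emph{small} if $X$ has at most $\log_2L$ jobs of processing time at least $x+2$, and the jobs of $X$ of processing time $x+1$ form an initial segment of their order.

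\begin{lemma} \label{lem:small}
Some optimal synchronized schedule has only small configurations.
\end{lemma}
\begin{proof}
Take an optimal synchronized schedule. Permuting jobs of equal processing time changes no $T_i$, and among such jobs an earlier position has a larger overlap. So we may assume that the jobs of each processing time are used in the fixed order, starting from the heaviest. This gives the second condition. For the first, we may assume $x+2\leq L$. Each job of processing time at least $x+2$ at least halves the distance from the current time to $x+2$. This distance is at most $L$ at time $0$ and greater than $1$ at time $T_i$.
\end{proof}

We build a layered graph. A node in layer $i\in\{0,\ldots,n\}$ is a triple $(x,X,y)$, where $(x,X)$ is small and $x,y\in\{0,\ldots,L-1\}$. In layer $0$ we keep only the nodes $(0,\emptyset,y)$. An arc with label $j$ leads from $(x,X,y)$ to a node $(x',X',y')$ of the next layer if $p_j>x$, $j\notin X$ and
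\[
x'=\left\lfloor\frac{x+p_j}{2}\right\rfloor,\qquad X'=\{l\in X\cup\{j\}:p_l>x'\},\qquad y=\left\lfloor\frac{y'+w_j}{2}\right\rfloor.
\]
Each layer has at most $S=L^2(n+1)^{1+\log_2L}=L^{O(\log n)}$ nodes. The labels of a path from layer $0$ are distinct jobs and form a synchronized schedule. By Lemma~\ref{lem:small}, an optimal schedule arises from such a path that ends at a node with $y=0$. We delete the nodes that cannot be reached from layer $0$.

Let $v=(x,X,y)$ be a node in layer $k$, and let $W\in[y,y+1)$. Define
\[
F_v(W)=\max_\pi\ \bigl(\val(\pi)-WT_k\bigr),
\]
where $\pi$ ranges over the paths from layer $0$ to $v$. This function is convex and piecewise linear. Along a path put $W_k=W$ and $W_{i-1}=(W_i+w_{j_i})/2$. The node of the path in layer $i$ then has third coordinate $\lfloor W_i\rfloor$. If $\val_i$ denotes the value of the first $i$ jobs, a direct calculation gives
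\begin{equation} \label{eq:dual}
(\val_i-W_iT_i)-(\val_{i-1}-W_{i-1}T_{i-1})=p_{j_i}(w_{j_i}-W_i)/2.
\end{equation}
Hence the first $e$ arcs of a path that attains $F_v(W)$ attain $F_{v'}(W_e)$, where $v'$ is its node in layer $e$. Also,
\begin{equation} \label{eq:bellman}
F_v(W)=\max\left\{F_{v'}\!\left(\frac{W+w_j}{2}\right)+\frac{p_j(w_j-W)}{2}\ :\ v'\to v\text{ is an arc with label }j\right\}.
\end{equation}

We now bound the number of linear pieces of $F_v$. Ties between paths are always broken in favor of the lexicographically smallest label sequence. The first lemma is Gusfield's argument \cite{G80}.

\begin{lemma} \label{lem:gusfield}
Take a subgraph of the layered graph, two of its nodes, and arc lengths that are affine functions of a parameter $\lambda$. As $\lambda$ varies, at most $G=n(2S)^{\lceil\log_2n\rceil}$ paths occur as the longest path between the two nodes.
\end{lemma}
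\begin{proof}
Let $G(\ell)$ be the largest number of such paths for two nodes at most $\ell$ layers apart, so $G(1)\leq n$. The values of $\lambda$ for which a given path is chosen form an interval. Both halves of a chosen path are chosen paths between their own end nodes. So at most $2G(\lceil\ell/2\rceil)$ chosen paths pass through a given node of the middle layer, and $G(\ell)\leq2S\,G(\lceil\ell/2\rceil)$.
\end{proof}

This lemma does not apply to $F_v$ directly, because the contribution of an arc depends on the rest of the path. We show that fixing certain binary digits removes this dependence, and that few choices of these digits occur.

\begin{lemma} \label{lem:pieces}
Each function $F_v$ has $S^{O(\log^2n)}$ linear pieces.
\end{lemma}
\begin{proof}
For each piece choose an interior point $W$ and the path that attains $F_v(W)$. Let $\cF$ be the family of these paths, each with its numbers $T_i$ and $W_i$. Different pieces give different paths. Let $\nu(a,b)$ be the number of different subpaths that members of $\cF$ have between layers $a$ and $b$. Clearly $\nu(a,a+1)\leq nS^2$.

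Give an arc with label $j$ from $(x,X,y)$ to $(x',X',y')$ the two bits $\tau=(x+p_j)\bmod2$ and $\omega=(y'+w_j)\bmod2$. If $\tau_i$ and $\omega_i$ are the bits of the $i$-th arc of a path, then the fractional parts satisfy
\begin{equation} \label{eq:bits}
\fr(T_i)=\frac{\fr(T_{i-1})+\tau_i}{2},\qquad\fr(W_{i-1})=\frac{\fr(W_i)+\omega_i}{2}.
\end{equation}
Fix layers $a<e<b$ and one node in each of them, and consider the members of $\cF$ that pass through these three nodes. Call $\tau_e\tau_{e-1}\cdots\tau_{a+1}$ the \emph{left word} of such a path, and $\omega_{e+1}\cdots\omega_b$ its \emph{right word}. By \eqref{eq:bits}, they are the binary representations of $\lfloor2^{e-a}\fr(T_e)\rfloor$ and $\lfloor2^{b-e}\fr(W_e)\rfloor$.

We first count the pairs of words. For two of our paths, the optimality of their first $e$ arcs gives
\[
\val_e-W_eT_e\geq\val'_e-W_eT'_e\qquad\text{and}\qquad\val'_e-W'_eT'_e\geq\val_e-W'_eT_e.
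\]
Adding these yields $(T_e-T'_e)(W_e-W'_e)\leq0$. So the paths can be ordered with $T_e$ non-decreasing and $W_e$ non-increasing. The integer parts of both numbers are fixed by the node. Hence, in this order, the left words are non-decreasing and the right words are non-increasing. Each word is determined by the corresponding subpath, so at most $\nu(a,e)+\nu(e,b)$ pairs of words occur.

Now fix the left word, and keep between layers $a$ and $e$ only the arcs whose bits $\tau$ agree with it. By \eqref{eq:bits}, exchanging a subpath between the two fixed nodes for another one in this subgraph changes neither $T_e$ nor any later time. Moreover, the time $T$ at which a node of the subgraph is reached is an affine function of $\lambda=\fr(T_a)$ that depends only on the node. So a member of $\cF$ uses the longest subpath for the arc lengths $w_j(p_j-T)/2$, where $T$ is the time at the tail of the arc. By Lemma~\ref{lem:gusfield} there are at most $G$ such subpaths.

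The right word is treated symmetrically. By \eqref{eq:dual}, the quantity being maximized equals $\sum_ip_{j_i}(w_{j_i}-W_i)/2$. Keep between layers $e$ and $b$ only the arcs whose bits $\omega$ agree with the right word. Exchanging a subpath between the two fixed nodes then changes no $W_i$ with $i\leq e$ or $i\geq b$. The number $W_i$ at a node of the subgraph is an affine function of $\lambda=\fr(W_b)$ that depends only on the node. Again at most $G$ subpaths occur.

Summing over the three nodes, we obtain
\[
\nu(a,b)\leq S^3G^2\bigl(\nu(a,e)+\nu(e,b)\bigr).
\]
Taking $e$ in the middle gives $|\cF|\leq nS^2(2S^3G^2)^{\lceil\log_2n\rceil}=S^{O(\log^2n)}$.
\end{proof}

\begin{theorem} \label{thm:exact}
For processing times and weights in $\{1,\ldots,L\}$, an optimal schedule for $\WSPS$, together with payments that make the mechanism truthful, can be computed in time $L^{O(\log^3n)}$. Consequently, $\WSPS$ is not strongly NP-hard unless every problem in NP can be solved in time $2^{O(\log^4N)}$ on inputs of length $N$.
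\end{theorem}
\begin{proof}
Start with $F_v=0$ in layer $0$ and evaluate \eqref{eq:bellman} layer by layer, storing the linear pieces of each function and one path for each piece. The coefficients have $O(n+\log L)$ bits, and the upper envelope of a set of lines can be found in polynomial time. By Lemma~\ref{lem:pieces} the total time is $S^{O(\log^2n)}=L^{O(\log^3n)}$. The optimum is the largest value $F_v(0)$ over the nodes with $y=0$. Lemma~\ref{lem:vcg}, applied to the range of all allocations, provides the payments. The last statement follows by taking $L$ polynomial in the input length.
\end{proof}

\section{Open problems and further research}

Theorem~\ref{thm:exact} falls short of a pseudo-polynomial algorithm. We do not know whether one exists, or whether the theorem extends to two shared processors. Both of our approximation schemes leave the shared processors idle on purpose, and it would be interesting to know whether every polynomial-time truthful scheme must do so. Our guarantees concern the total savings of the agents and not the share that the subcontractor collects, so maximizing revenue with two private parameters is a separate question. Finally, one may ask for truthful schemes in the model of \cite{DK20}, where a job can use several shared processors and the processors have different costs.

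\end{document}
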